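# The Exact Length of Black-box Boosted Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a boosted classifier is the largest number of weak predictions it consults on one instance. We determine the best training loss that black-box boosting can guarantee at each length. The result holds for every loss on finite label and prediction sets and for every finite weak-learning promise, a notion that covers margin conditions, abstention, output codes and agnostic learning. The best guarantee equals the minimax value of a problem in which weak predictions are independent samples. A single algorithm approaches this value. No booster that tolerates a fixed positive error from the weak learner and makes $o(\sqrt m)$ calls on $m$ examples can beat it. We also give a one-step criterion that determines the optimal length up to a logarithm of the number of labels and a slack in accuracy.

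We then compute the optimal length, up to constant factors and over all binary codes, for coming within $\epsilon\le1/32$ of a reference classifier on $k$ classes. For weak learners with edge $\gamma\le1/2$, it is $\ln k/(\gamma\epsilon)^2$. For weak learners that reach the same edge by abstaining, it is $\ln(\epsilon k)/(\gamma\epsilon)$ when $k\ge2/\epsilon$. For Hamming loss with $k\ge1/\epsilon$, the two lengths are $k/(\gamma^2\epsilon)$ and $k/\gamma$.

**Keywords:** Boosting algorithms, output coding, multi-label classification, agnostic learning, lower bounds

## 1. Introduction

A boosted classifier labels an instance by consulting many weak hypotheses and combining their answers. Schapire and Singer (1999) widened this scheme in two directions. They let weak hypotheses express confidence, for instance by abstaining. They also treated multiclass and multi-label problems by letting each weak hypothesis answer several questions about an instance, one for each label or each column of an output code (Dietterich & Bakiri, 1995). Their analysis shows that certain numbers of weak predictions suffice for certain losses, and they name control of the final hypothesis's complexity as a main goal for later work.

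Two questions follow. First, given a loss and a guarantee on the weak learner, how many weak predictions does the final hypothesis need? Second, how much can be saved by using confidences or by changing the code? In this paper, we answer the first question exactly for black-box boosting, in which the final hypothesis sees an instance only through its weak hypotheses. We answer the second up to constant factors for abstention, under one-error and Hamming loss.

The closest earlier result is that of Freund (1995). For two classes and a fixed edge on the true labels, he showed that the worst weak learner makes its mistakes independently at random. Schapire (2001) and Mukherjee and Schapire (2013) extended this analysis through drifting games, in which the final hypothesis is a vote. Agnostic boosters (Kalai & Kanade, 2009; Brukhim, Chen, Hazan, & Moran, 2020; Raman & Tewari, 2022) compete with an imperfect reference classifier and give upper bounds on length. Regret reductions (Beygelzimer, Langford, & Ravikumar, 2009) can be very short. Their guarantees, however, are relative to the Bayes rule of each binary problem, which the base learner may be unable to represent (Beygelzimer, Daumé, Langford, & Mineiro, 2015).

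We show that Freund's principle holds for every finite loss and promise, with arbitrary combining rules, once length is separated from the number of training rounds. Our booster makes the answers of a randomly chosen weak hypothesis imitate a memoryless source. Conversely, a weak learner can always behave like such a source. Designing the shortest boosted classifier is therefore the same problem as designing an optimal sequential experiment.

Next, we bound the optimal length by a quantity resembling Schapire and Singer's criterion $Z$. It measures how much a single weak prediction must reveal about the label while the target loss is still out of reach.

Finally, we solve the sampling problem for output codes on $k$ classes. The table gives the order of the length that is necessary for coming within $\epsilon\le1/32$ of a reference classifier, and sufficient for coming within any larger amount. The lower bounds hold for every binary code. The upper bounds use explicit codes with $O(k^3)$ columns.

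| Loss | Edge $\gamma\le1/2$, no abstention | Abstains with probability $1-\gamma$ |
|---|---|---|
| One-error, at most $s$ correct labels | $\left(\frac{s}{\gamma\epsilon}\right)^2\ln\frac ks$, for $k\ge2s$ | $\frac{s}{\gamma\epsilon}\ln\frac{\epsilon k}{s}$, for $k\ge\frac{2s}{\epsilon}$ |
| Hamming loss, $k\ge1/\epsilon$ | $\frac{k}{\gamma^2\epsilon}$ | $\frac k\gamma$ |

Ordinary multiclass classification is the case $s=1$.

## 2. A General Model of Boosting

Let $\mathcal Y$ be a finite label space with at least two elements, $\mathcal A$ a finite set of predictions, and $L:\mathcal A\times\mathcal Y\to[0,1]$ a loss. The training set is $(x_1,y_1),\ldots,(x_m,y_m)$, with instances in a domain $\mathcal X$. A *weak hypothesis* is a function
$$h:\mathcal X\times\{1,\ldots,n\}\to\mathcal O .$$
Its second argument is a *column*. The finite set $\mathcal O$ of *answers* may consist of signs, classes or confidence levels. We write $[\![\cdot]\!]$ for an indicator.

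### 2.1. Promises and boosters

A *promise* consists of a finite set $\Sigma$ of states together with, for each state $\sigma$ and label $y$:

- a distribution $\lambda_\ell(\cdot\mid\sigma,y)$ on answers, for each column $\ell$;
- a reference loss $R(\sigma,y)\ge0$.

For a distribution $K$ on $\Sigma$, we write $\lambda_\ell(\cdot\mid K,y)$ and $R(K,y)$ for the averages over $\sigma\sim K$.

Each training example has a hidden distribution $K_i^*$ on states, fixed throughout training. A call to the weak learner specifies real rewards $w(i,\ell,o)$ with $\sum|w(i,\ell,o)|\le1$. The weak learner *keeps the promise with tolerance $\tau$* if it always returns an $h$ such that
$$\sum_{i,\ell,o}w(i,\ell,o)\Big([\![h(x_i,\ell)=o]\!]-\lambda_\ell(o\mid K_i^*,y_i)\Big)\ge-\tau. \tag{1}$$
Its behavior is otherwise arbitrary and may change from call to call. Comparison with a randomized baseline follows Mukherjee and Schapire (2013).

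A *booster* knows the loss, the promise and the training set, but not the $K_i^*$. After receiving $h_1,\ldots,h_T$, it outputs a decision tree $H$, or a distribution over such trees. Each inner node is marked with a pair $(t,\ell)$ and branches on $h_t(x,\ell)$. Each leaf carries a prediction. The *length* of $H$ is its maximum depth. For example, a weighted vote over all rounds and columns has length at most $Tn$.

The booster has *excess $\epsilon$ at tolerance $\tau$* if
$$\mathrm E\left[\frac1m\sum_iL(H(x_i),y_i)\right]\le\frac1m\sum_iR(K_i^*,y_i)+\epsilon$$
for all training sets, all hidden distributions and all weak learners satisfying Eq. (1).

**Example.** Take $\mathcal Y=\mathcal A=\mathcal O=\{-1,+1\}$, classification error, one column and $R=0$. Use two states, in which the answer equals $y$ with probability $(1+\gamma)/2$ and $1$, respectively. Suppose that some mixture of base hypotheses has margin at least $\gamma$ on every example. Then a weak learner that maximizes reward over the base class keeps this promise, since it does at least as well as the mixture.

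More generally, consider any condition that places the answer frequencies of some mixture in a polytope depending on the label. It gives a promise whose states index the vertices. Agnostic promises appear in Section 7. ■

### 2.2. The sampling problem

A *source* is a pair $(K,y)$. When asked about column $\ell$, it returns a fresh independent draw from $\lambda_\ell(\cdot\mid K,y)$. A *decoder* is a randomized procedure that questions an unknown source adaptively and then outputs $\hat a\in\mathcal A$. Define
$$v_N=\min_{\text{decoders}}\ \max_{K,y}\ \Big(\mathrm E\,L(\hat a,y)-R(K,y)\Big), \tag{2}$$
where the decoder asks at most $N$ questions. Let $N(\epsilon)$ be the least $N$ with $v_N\le\epsilon$, or infinity if there is none.

There are finitely many deterministic decoders. As the source varies, the vector of their payoffs ranges over a compact set. Applying the minimax theorem to its convex hull shows that the minimum in Eq. (2) exists, and that
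$$v_N=\max_\pi\ \min_{\text{deterministic decoders}}\ \mathrm E_{(K,y)\sim\pi}\Big[L(\hat a,y)-R(K,y)\Big], \tag{3}$$
where $\pi$ ranges over finitely supported priors on sources.

## 3. A Booster of Optimal Length

Our algorithm is shown in Figure 1. On each round, it assigns a provisional state to every example, trading reference loss against the current rewards. It then increases the weights that detect a mismatch between those states and the weak hypotheses. The update is that of Cesa-Bianchi, Mansour and Stoltz (2007), with several learning rates as in Koolen and van Erven (2015). Sampling from an ensemble is the device used in the margin analysis of Schapire, Freund, Bartlett and Lee (1998).

---

Given: the training set; $\delta\in(0,1]$; a decoder with $N\ge1$ questions that attains $v_N$.

Set
$$\kappa=\frac{\delta^2}{24N|\mathcal O|},\quad \Lambda=\frac{\delta}{4\kappa},\quad J=\left\lceil\log_4\frac4\kappa\right\rceil,\quad M=2Jn|\mathcal O|,\quad T=\left\lceil\frac{\ln M}{\kappa}\right\rceil .$$

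Initialize $D_1(i,\ell,o,\eta)=1/M$ for $\eta\in\{\pm2^{-1},\ldots,\pm2^{-J}\}$.

For $t=1,\ldots,T$:

- Let $u_t(i,\ell,o)=\sum_\eta\eta\,D_t(i,\ell,o,\eta)$.
- Call the weak learner with rewards $u_t/m$, obtaining $h_t$.
- For each $i$, choose $\sigma_{t,i}$ to minimize
$$R(\sigma,y_i)+\Lambda\sum_{\ell,o}u_t(i,\ell,o)\,\lambda_\ell(o\mid\sigma,y_i).$$
- Let $r_t(i,\ell,o)=\lambda_\ell(o\mid\sigma_{t,i},y_i)-[\![h_t(x_i,\ell)=o]\!]$, and update
$$D_{t+1}(i,\ell,o,\eta)=\frac{D_t(i,\ell,o,\eta)\,\big(1+\eta\,r_t(i,\ell,o)\big)}{Z_{t,i}},$$
where $Z_{t,i}$ makes the weights of example $i$ sum to one.

Final hypothesis: draw $t_1,\ldots,t_N$ independently and uniformly from $\{1,\ldots,T\}$. On instance $x$, run the decoder. If its $j$th question is column $\ell$, answer $h_{t_j}(x,\ell)$.

---

*Figure 1.* Boosting by imitating a source.

**THEOREM 1** *The booster of Figure 1 has length at most $N$ and excess $v_N+\delta$ at tolerance $\kappa$.*

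**Proof:** Let $R^*=\frac1m\sum_iR(K_i^*,y_i)$. From the update rule,
$$Z_{t,i}-1=\sum_{\ell,o}u_t(i,\ell,o)\,r_t(i,\ell,o).$$
The minimum that defines $\sigma_{t,i}$ is at most the average of the same expression over $\sigma\sim K_i^*$. Together with Eq. (1), this gives
$$\frac1m\sum_i\Big[R(\sigma_{t,i},y_i)+\Lambda(Z_{t,i}-1)\Big]\le R^*+\Lambda\kappa. \tag{4}$$

Let $K_i$ be the empirical distribution of $\sigma_{1,i},\ldots,\sigma_{T,i}$. Fix $i,\ell,o$, and put
$$p=\lambda_\ell(o\mid K_i,y_i),\qquad q=\frac1T\sum_t[\![h_t(x_i,\ell)=o]\!].$$
Since $D_{T+1}\le1$, for every $\eta$ in the grid we have
$$\sum_t\ln(1+\eta r_t)-\ln M\le\sum_t\ln Z_{t,i}\le\sum_t(Z_{t,i}-1).$$
The average of $r_t$ is $p-q$. The average of $r_t^2$ is at most $p+q$, because $r_t^2\le|r_t|$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\eta(p-q)-\eta^2(p+q)\le\frac1T\sum_t(Z_{t,i}-1)+\kappa. \tag{5}$$

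Let $\Delta=(p-q)^2/(p+q)$ and $\eta^*=(p-q)/(2(p+q))$, both taken to be zero if $p=q=0$. There are two cases.

- If $|\eta^*|\ge2^{-J}$, some grid point has $\eta/\eta^*\in[1/2,1]$. It makes the left side of Eq. (5) at least $3\Delta/16$.
- Otherwise $\Delta\le8\cdot4^{-J}$, and one of $\eta=\pm2^{-J}$ makes the left side at least $-2\cdot4^{-J}$.

In both cases the left side is at least $\Delta/6-\kappa$. Also $\Delta\ge(\sqrt p-\sqrt q)^2$. Let $d_i$ be the maximum of $(\sqrt p-\sqrt q)^2$ over $\ell$ and $o$. Averaging Eq. (4) over $t$ and applying Eq. (5) gives
$$\frac1m\sum_i\left[R(K_i,y_i)+\frac\Lambda6d_i\right]\le R^*+3\Lambda\kappa=R^*+\frac{3\delta}4. \tag{6}$$

On instance $x_i$, each question of the decoder receives a fresh answer with probabilities $q$. The source $(K_i,y_i)$ would use the probabilities $p$. For every column, the affinity $\sum_o\sqrt{pq}$ is at least $1-|\mathcal O|d_i/2$. By induction on the number of questions, the two distributions of complete runs have affinity $A\ge1-N|\mathcal O|d_i/2$. Their variation distance is therefore at most
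$$\sqrt{2(1-A)}\le\sqrt{N|\mathcal O|d_i}\le\frac\delta4+\frac{N|\mathcal O|d_i}{\delta}=\frac\delta4+\frac\Lambda6d_i .$$
Hence
$$\mathrm E\,L(H(x_i),y_i)\le R(K_i,y_i)+v_N+\frac\delta4+\frac\Lambda6d_i.$$
Averaging over $i$ and using Eq. (6) proves the theorem. ■

Training depends on the decoder only through $N$. The number of rounds is nearly linear in $N$ and does not depend on $m$. If a suboptimal decoder is used, the same proof applies with its worst-case payoff in place of $v_N$.

## 4. A Matching Lower Bound

We now show that no other booster does better. The booster may inspect the whole training set and concentrate its rewards on single examples. We only limit its number of calls, so that it cannot treat most examples in this way.

**THEOREM 2** *Fix $\tau>0$. Suppose that a booster makes at most $T(m)=o(\sqrt m)$ calls on $m$ examples, has length at most $N$, and has excess $\epsilon$ at tolerance $\tau$. Then $\epsilon\ge v_N$. This holds even if the guarantee is required only when every $K_i^*$ is a point mass.*

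**Proof:** Let $\pi$ attain the maximum in Eq. (3), and put $\bar R=\mathrm E_\pi R(K,y)$. Take distinct instances $x_1,\ldots,x_m$, and draw sources $(K_i,y_i)$ independently from $\pi$. Given the sources, draw independently
$$\sigma_i\sim K_i,\qquad G_t(i,\ell)\sim\lambda_\ell(\cdot\mid K_i,y_i)$$
for all $i$, $\ell$ and $t\le T=T(m)$. Let $K_i^*$ be the point mass at $\sigma_i$.

Consider the following weak learner. On call $t$, let $w_i=\sum_{\ell,o}|w(i,\ell,o)|$, and call example $i$ *heavy* if $w_i>m^{-1/2}$. On heavy examples, $h_t$ gives an answer of maximum reward in each column. On all other examples, $h_t(x_i,\ell)=G_t(i,\ell)$.

We first check that this learner almost always keeps the promise. Condition on the sources, the booster's coins and $G_1,\ldots,G_{t-1}$. These determine $w$ and reveal nothing further about the $\sigma_i$. Each heavy example contributes a nonnegative amount to the left side of Eq. (1). The other examples contribute independent terms of mean zero and magnitude at most $w_i$, with total variance at most $m^{-1/2}$. By Chebyshev's inequality, Eq. (1) fails on some call with probability at most $T/(\tau^2\sqrt m)=o(1)$.

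Modify the learner so that, whenever it would fail, it gives answers of maximum reward everywhere. The modified learner always keeps the promise, so the booster's guarantee applies to it. The two runs coincide with probability $1-o(1)$. The expected training loss in the unmodified run is thus at most
$$\bar R+\epsilon+o(1). \tag{7}$$

We now bound the same loss from below. Fix a tree of depth at most $N$, and evaluate it with $G_t(i,\ell)$ in place of $h_t(x_i,\ell)$. Distinct entries are independent answers from source $i$, so the tree acts as a decoder. By Eq. (3), its expected loss is at least $\bar R+v_N$.

For fixed $N$, the number of such trees is polynomial in $T$. By Hoeffding's inequality and a union bound, the expected minimum of their average losses on the $m$ examples is at least $\bar R+v_N-o(1)$. At most $T\sqrt m=o(m)$ examples are ever heavy, so the same bound holds with the actual $h_t$. Comparing with Eq. (7) and letting $m\to\infty$ completes the proof. ■

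**COROLLARY 1** *Fix a loss, a promise and $N\ge1$. Among boosters of length at most $N$ that make $o(\sqrt m)$ calls and work at some positive tolerance, the infimum of the excess is exactly $v_N$.*

Thus length $N(\epsilon)$ is necessary for excess $\epsilon$ and sufficient for every larger excess. In the example of Section 2.1, with $N$ odd, majority vote is an optimal decoder and $v_N$ is Freund's binomial tail.

## 5. A Criterion for the Optimal Length

Eq. (2) involves all adaptive strategies. We next bound it by a quantity that involves only one question.

For a distribution $\mu$ on pairs $(\sigma,y)$, define its *advantage* by
$$\mathrm{adv}(\mu)=\min_{a\in\mathcal A}\mathrm E_\mu L(a,y)-\mathrm E_\mu R(\sigma,y).$$
This is the amount by which the reference beats the best constant prediction. Let
$$P_\ell(y,o)=\sum_\sigma\mu(\sigma,y)\lambda_\ell(o\mid\sigma,y)$$
be the joint distribution of the label and the answer in column $\ell$. Define
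$$Z_\ell(\mu)=\sum_{y,o}\sqrt{P_\ell(y,o)\,\mu(y)\,P_\ell(o)},\qquad 
\beta(\epsilon)=\inf_{\mu:\ \mathrm{adv}(\mu)>\epsilon}\ \max_\ell\big(1-Z_\ell(\mu)\big).$$
Like Schapire and Singer's criterion for domain partitions, $Z_\ell$ is an affinity between two measures. It equals one exactly when the answer is independent of the label. We use the conventions $\inf\emptyset=\infty$ and $1/0=\infty$.

**THEOREM 3** *For every loss and promise, every $\epsilon\ge0$ and every $\delta\in(0,1)$,*
$$N(\epsilon)\ge\frac{\delta^2}{64\,\beta(\epsilon+\delta)},\qquad 
N(\epsilon+\delta)\le\left\lceil\frac{\ln|\mathcal Y|}{\beta(\epsilon)}\right\rceil\left\lceil\log_2\frac1\delta\right\rceil .$$

**Proof:** The lower bound is proved in Appendix A. For the upper bound, Eq. (3) allows us to fix a prior on sources. After any sequence of answers, the posterior induces a distribution $\mu$: draw $(K,y)$ from the posterior, then draw $\sigma\sim K$.

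If $\mathrm{adv}(\mu)\le\epsilon$, the decoder stops and outputs the best constant prediction for $\mu$. Its conditional payoff is then at most $\epsilon$. Otherwise it asks a column that minimizes $Z_\ell(\mu)$. We may assume $0<\beta(\epsilon)<\infty$, since the other cases are immediate.

The expected drop in the posterior entropy of $y$ is the mutual information of $P_\ell$. By Jensen's inequality, this is at least $-2\ln Z_\ell(\mu)\ge2\beta(\epsilon)$. From any posterior, the expected number of further questions is therefore at most $\ln|\mathcal Y|/(2\beta(\epsilon))$.

By Markov's inequality, the decoder stops within each block of $\lceil\ln|\mathcal Y|/\beta(\epsilon)\rceil$ questions with conditional probability at least $1/2$. We cut it off after $\lceil\log_2(1/\delta)\rceil$ blocks. This happens with probability at most $\delta$, and the payoff is then at most one. ■

The upper bound uses the entropy argument of Russo and Van Roy (2016), combined with minimax duality as in Lattimore and Szepesvári (2019). Feldman (2017) and Foster, Kakade, Qian and Rakhlin (2021) give characterizations of a similar form for statistical queries and for interactive decision problems.

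## 6. Generalization Error

The final hypothesis of Figure 1 contains only $N$ weak hypotheses. By averaging, some fixed choice of $t_1,\ldots,t_N$ satisfies the bound of Theorem 1. The decoder itself does not depend on the data.

Suppose that the examples are drawn independently from one distribution and that the weak hypotheses come from a finite class $\mathcal H$. There are then at most $|\mathcal H|^N$ final hypotheses. By Hoeffding's inequality, with probability at least $1-\alpha$, each has expected loss at most its training loss plus
$$\sqrt{\frac{N\ln|\mathcal H|+\ln(1/\alpha)}{2m}} .$$
Both losses are averaged over the decoder's coins. This bound depends on the length, and the number of training rounds does not enter it.

## 7. Output Codes for Noisy Multiclass Problems

We now ask the booster to compete with an unknown reference classifier $f:\mathcal X\to\mathcal A$. The state of example $i$ is $f(x_i)$. Unless stated otherwise, $R=L$, so excess $\epsilon$ means a training loss at most $\epsilon$ above that of $f$.

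A *binary code* is a list of functions $\phi_\ell:\mathcal A\to\{-1,+1\}$. For $\gamma\in(0,1]$, we consider two promises.

**The edge promise.** In state $\sigma$, the answer in column $\ell$ is $\phi_\ell(\sigma)$ with probability $(1+\gamma)/2$, and $-\phi_\ell(\sigma)$ otherwise. Eq. (1) is then the usual agnostic weak-learning condition: for any distribution $D$ on pairs $(i,\ell)$ and any signs $b(i,\ell)$,
$$\mathrm E_D\big[b\,h(x_i,\ell)\big]\ge\gamma\,\mathrm E_D\big[b\,\phi_\ell(f(x_i))\big]-2\tau .$$

**The abstention promise.** The answer is $\phi_\ell(\sigma)$ with probability $\gamma$, and $0$ otherwise. For instance, suppose that $f$ is constant on each of $1/\gamma$ blocks of a partition of $\mathcal X$. Consider the rules that predict a codeword on one block and abstain elsewhere. A weak learner that maximizes reward over a class containing these rules keeps the promise.

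Under both promises the answer has correlation $\gamma$ with the code bit. Under the second, the weak hypothesis also indicates which answers are reliable.

**Example.** Let $L$ be classification error on $\mathcal A=\mathcal Y$, let $R=2L$, and assume only that distinct classes have distinct codewords. Suppose that $Z_\ell(\mu)=1$ for every $\ell$. Under either promise, each $\phi_\ell(\sigma)$ is then independent of $y$. For distinct labels $y',y''$ of positive probability, a column that separates them shows that
$$\Pr[\sigma=y'\mid y=y']+\Pr[\sigma=y''\mid y=y'']\le1 .$$
So all labels except possibly one, say $y^*$, have conditional accuracy at most $1/2$. Hence $2\Pr[\sigma\ne y]\ge\Pr[y\ne y^*]$, and $\mathrm{adv}(\mu)\le0$.

By compactness, $\beta(\epsilon)>0$ for every $\epsilon>0$. Theorems 1 and 3 now show that training error at most twice that of $f$, plus any positive constant, is attainable whatever the minimum distance of the code. ■

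In the next two sections, $0<\epsilon\le1/32$. The constants hidden by $O(\cdot)$ are absolute.

## 8. Optimal Codes for One-error

Let $\mathcal A$ be a set of $k$ classes. A label is a nonempty set $Y\subseteq\mathcal A$ with $|Y|\le s$, and $L(a,Y)=[\![a\notin Y]\!]$. The answers of a source depend only on $K$. A decoder therefore has payoff at most $\epsilon$ exactly when
$$\Pr\nolimits_K[\hat a\in Y]\ge K(Y)-\epsilon\qquad\text{for all }K\text{ and all }|Y|\le s. \tag{8}$$

### 8.1. Weak hypotheses that never abstain

**THEOREM 4** *Under the edge promise, with $\gamma\le1/2$ and $k\ge2s$, every binary code has*
$$N(\epsilon)\ge\frac{s^2\ln(k/s)}{2048\,\gamma^2\epsilon^2}.$$
*The Hadamard code, with fewer than $2k$ columns, has $N(\epsilon)\le\lceil8s^2\ln(2k/s)/(\gamma\epsilon)^2\rceil$.*

**Proof:** For the lower bound, let $r=\lfloor(s-1)/2\rfloor$ and $u=8\epsilon/s$. Note that $r+1\ge s/2$. Fix a class $z_0$. From the other classes, choose uniformly at random two sets $U,V$ of size $r$ and one class $z$, all disjoint.

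For $j=0,1,2$, let $K^j$ put mass $u$ on each member of $U$, mass $2u$ on each member of $V$, mass $ju$ on $z$, and the rest on $z_0$. This is possible because $(3r+2)u\le16\epsilon\le1$.

Take a decoder with $N$ questions satisfying Eq. (8). Let $P_j$ be the probability that it outputs $z$ under $K^j$, averaged over $U,V,z$. We apply Eq. (8) three times.

- Under $K^0$, the set $\{z_0\}\cup U\cup V$ has full mass, and $z$ is uniform outside it. Hence $P_0\le\epsilon/(k-s)\le2\epsilon/k$.
- Under $K^1$, use $Y=U\cup\{z\}$. Its members play symmetric roles, so $P_1\ge u-\epsilon/(r+1)\ge6\epsilon/s$.
- Under $K^2$, use $Y=\{z_0\}\cup U$ and symmetry within $V\cup\{z\}$. This gives $P_2\le2u+\epsilon/(r+1)\le18\epsilon/s$.

For any column and answer, the probabilities $p_0,p_1,p_2$ under the three sources form an arithmetic progression. Its step is at most $\gamma u$ in magnitude, and $p_1\ge1/4$. With $\xi=4\gamma u\le1/2$, it follows that $p_0p_2\ge(1-\xi^2)p_1^2$.

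Multiply these inequalities along a run and take square roots. Summing over the runs that output $z$, and averaging over $U,V,z$ and the decoder's coins, the Cauchy–Schwarz inequality gives
$$P_1^2\le(1-\xi^2)^{-N}P_0P_2 .$$
Thus $k/s\le(1-\xi^2)^{-N}\le e^{2\xi^2N}$, which is the stated bound.

For the upper bound we use a standard frequency estimator, as in Acharya, Sun and Zhang (2019). Identify the classes with distinct binary vectors of length $\lceil\log_2k\rceil$, and let $\phi_v(z)=(-1)^{v\cdot z}$. Ask $N$ uniformly random columns $v_t$, receive answers $o_t$, and put
$$\hat K(z)=\frac1{\gamma N}\sum_to_t\,\phi_{v_t}(z).$$
This estimate is unbiased. Let $\|\cdot\|$ denote the sum of the $s$ largest absolute coordinates. Jensen's inequality and Hoeffding's lemma give, for $\theta>0$,
$$\exp\left(\frac\theta s\,\mathrm E\|\hat K-K\|\right)\le\frac1s\sum_z\mathrm E\,e^{\theta|\hat K(z)-K(z)|}\le\frac{2k}s\exp\left(\frac{\theta^2}{2\gamma^2N}\right).$$
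Optimizing $\theta$ yields $\mathrm E\|\hat K-K\|\le(s/\gamma)\sqrt{2\ln(2k/s)/N}\le\epsilon/2$.

Let $\nu$ be a distribution closest to $\hat K$ in this norm, and output a sample from $\nu$. Then $\mathrm E\|\nu-K\|\le\epsilon$, which implies Eq. (8). ■

With two classes and one column, length never needs to exceed the number of calls. So a black-box agnostic booster whose number of rounds does not depend on $m$ needs $\Omega(1/(\gamma\epsilon)^2)$ rounds, whatever its combining rule. This matches the number used by Kalai and Kanade (2009).

Theorem 4 also shows that the factor $\ln|\mathcal Y|$ in Theorem 3 is needed. Take $s=1$ and the Hadamard code. If $\mathrm{adv}(\mu)>\epsilon$, then
$$\mathrm E_v\,\mathrm{Cov}\big(\phi_v(\sigma),\phi_v(y)\big)\ge\Pr[\sigma=y]-\max_y\mu(y)>\epsilon .$$
For some column, $P_\ell$ is therefore at variation distance at least $\gamma\epsilon/2$ from the product of its marginals. Hence $\beta(\epsilon)\ge\gamma^2\epsilon^2/8$ for all $k$, while $N(\epsilon)$ grows like $\ln k$.

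### 8.2. Weak hypotheses that abstain

**THEOREM 5** *Under the abstention promise, with $k\ge2s/\epsilon$, every binary code has*
$$N(\epsilon)\ge\frac{s}{2\gamma\epsilon}\ln\frac{\epsilon k}s .$$
*There is a code with $O(k^3)$ columns for which $N(\epsilon)=O\big(\frac{s}{\gamma\epsilon}\ln\frac{\epsilon k}s\big)$.*

**Proof:** For the lower bound, fix a class $z_0$, and draw $z_1,\ldots,z_s$ independently and uniformly. Let $Y=\{z_1,\ldots,z_s\}$. For each question, the source picks each index $j\ge1$ with probability $2\epsilon/s$, and index $0$ otherwise. It then answers from state $z_j$.

Let $n_j$ count the questions on which index $j$ is picked and the source does not abstain. Condition on all indices, all abstentions, the decoder's coins and all chosen classes other than $z_j$. The output is now a function of $n_j$ bits, so it equals $z_j$ with probability at most $2^{n_j}/k$. Since $K(Y)\ge2\epsilon$, Eq. (8) gives
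$$\epsilon\le\sum_{j=1}^s\frac{\mathrm E\,2^{n_j}}k=\frac sk\left(1+\frac{2\gamma\epsilon}s\right)^N,$$
and the lower bound follows.

For the upper bound, the decoder hashes the classes into buckets, samples a bucket, and identifies its dominant class. The sampling step is due to Acharya, Canonne and Tyagi (2020). The identification step is a form of group testing for frequent items (Cormode & Muthukrishnan, 2005).

*The code.* Choose powers of two $B\in[11s/\epsilon,22s/\epsilon)$ and $Q\in[11k,22k)$, so that $B\le Q$. Regard the classes as distinct elements of the field of size $Q$, written as binary vectors.

At level $j=0,\ldots,\log_2B$ there are $B_j=B/2^j$ buckets. Given a nonzero field element $\alpha$, the bucket of $z$ consists of the classes $z'$ for which $\alpha z'$ and $\alpha z$ agree in their first $\log_2B_j$ bits. A bucket has at most $Q/B_j$ classes. For random $\alpha$, two distinct classes share a bucket with probability at most $1/B_j$.

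For every $\alpha$, level, bucket, binary vector $v$ and bit $b$, the code has a column that is $+1$ exactly on the classes $z$ in that bucket with $v\cdot z=b$. Taking $v=0$ and $b=0$ gives the whole bucket. There are $O(k^3)$ columns.

*Sampling a bucket.* At level $j$, draw a fresh $\alpha$. For a bucket $C$, ask its column and keep an answer of $+1$ with probability $1/2$. This produces a coin with bias $\xi_C=\gamma K(C)/2$.

A *trial* flips the coin of every bucket. If exactly one shows heads, that coin is flipped again, and its bucket is selected if it now shows tails. Bucket $C$ is selected with probability $\xi_C\prod_{C'}(1-\xi_{C'})$. A trial therefore succeeds with probability at least $\gamma/4$. Given success, it selects $C$ with probability exactly $K(C)$.

Run up to $\lceil6/\gamma\rceil$ trials. They all fail with probability at most $1/4$, in which case the decoder moves to level $j+1$. It starts at level $0$, and it outputs an arbitrary class if all levels fail. This phase uses $O(B/\gamma)$ questions in total.

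*Identifying a class.* Suppose that $C$ is selected at level $j$. Ask
$$m_j=\left\lceil\frac{16B_j}\gamma\ln\frac{eQ}{B_j}\right\rceil$$
columns of $C$, with independent uniform $(v,b)$. Whenever the answer is $+1$, give one point to every class on which that column is $+1$. Output a class of $C$ with the most points.

The number $m_j$ is largest at $j=0$, and $Q/B\le2\epsilon k/s$. The total number of questions is thus of the claimed order.

*Analysis.* Fix a class $z$, and put $p=K(z)$. Let $F_j$ be the probability, given $\alpha$, that identification in the bucket of $z$ at level $j$ fails to return $z$. We claim that
$$p\,\mathrm E F_j\le5/B_j. \tag{9}$$
This is immediate if $pB_j<1$, so assume $pB_j\ge1$.

By Markov's inequality, the other classes in the bucket have total mass above $p/4$ with probability at most $4/(pB_j)$. Suppose that their mass is at most $p/4$, and fix a rival $z'$ in the bucket. Let $X$ be the change in the lead of $z$ over $z'$ on one question. The column's values at $z$ and $z'$ are independent fair signs, so
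$$\Pr[X=1]\ge\gamma p/4,\qquad\Pr[X=-1]\le\gamma p/16 .$$
Hence $\mathrm E\,2^{-X}\le1-\gamma p/16$. A union bound over the rivals gives
$$F_j\le\frac Q{B_j}\,e^{-\gamma pm_j/16}\le e^{-pB_j}\le\frac1{pB_j},$$
which proves Eq. (9).

Level $j$ is reached with probability at most $4^{-j}$, independently of its own $\alpha$. All levels fail with probability at most $1/B$. Given $\alpha$ and success at a level, the bucket of $z$ is selected with probability at least $p$. Therefore
$$\Pr[\hat a=z]\ge p\left(1-\frac1B\right)-\sum_j4^{-j}\frac5{B_j}\ge p-\frac{11}B\ge K(z)-\frac\epsilon s .$$
Summing over $z\in Y$ gives Eq. (8). ■

Apart from the logarithms, abstention reduces the optimal length to its square root. The saving applies to $s$ and $1/\epsilon$ as well as to $1/\gamma$.

## 9. Optimal Codes for Hamming Loss

Now predictions and labels are subsets of $\{1,\ldots,k\}$, and $L(a,Y)=|a\,\triangle\,Y|/k$. Let $q_\ell=\Pr_{\sigma\sim K}[\ell\in\sigma]$. Maximizing the payoff over $Y$ shows that it is always at most $\epsilon$ exactly when
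$$\sum_{\ell=1}^k\Big|\Pr\nolimits_K[\ell\in\hat a]-q_\ell\Big|\le\epsilon k\qquad\text{for all }K. \tag{10}$$

The *label-wise code*, used by AdaBoost.MH, has one column for each membership bit. Treating its columns as separate binary problems gives length $O(k/(\gamma\epsilon)^2)$ under the edge promise. We show that sequential decoding saves a factor of $1/\epsilon$, and that no other code saves more than a further constant.

**THEOREM 6** *Let $k\ge1/\epsilon$.*

1. *Under the edge promise with $\gamma\le1/2$, every binary code has $N(\epsilon)\ge k/(700\gamma^2\epsilon)$, and the label-wise code has $N(\epsilon)=O(k/(\gamma^2\epsilon))$.*
2. *Under the abstention promise, every binary code has $N(\epsilon)\ge k/(16\gamma)$, and the label-wise code has $N(\epsilon)\le\lceil4k/\gamma\rceil$.*

**Proof:** We begin with the lower bounds. Let $z$ be a uniformly random subset, and let $u\in[8\epsilon,1]$. Let $K$ put mass $u$ on $z$ and mass $1-u$ on $\emptyset$. By Eq. (10),
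$$\mathrm E|\hat a\cap z|\ge3uk/8,\qquad\mathrm E|\hat a\setminus z|\le uk/8 .$$
The statistic $S=|\hat a\cap z|\ln(3/2)-|\hat a\setminus z|\ln2$ therefore has mean at least $uk/16$.

If $z$ is uniform and independent of the run, then $\mathrm E\,e^S=1$. By the variational formula for relative entropy, the true distribution of $z$ and the run has relative entropy at least $uk/16$ with respect to every such independent distribution.

Under the edge promise, take $u=8\epsilon$, and compare with the run on the fixed state $\emptyset$. Answer probabilities lie in $[1/4,3/4]$ and differ by at most $\gamma u$. Each question thus contributes relative entropy at most $(16/3)\gamma^2u^2$. It follows that $N\ge3k/(2048\gamma^2\epsilon)$.

Under the abstention promise, take $u=1$. The mutual information between $z$ and the run is then at least $k/16$. Each question contributes at most $\gamma\ln2$, so $N\ge k/(16\gamma)$.

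For the upper bound in part 2, ask each column until it gives a nonzero answer, and output the resulting bits. Their marginals are exactly $q_\ell$. By Chebyshev's inequality, $\lceil4k/\gamma\rceil$ questions yield fewer than $k$ nonzero answers with probability at most $1/k\le\epsilon$. Cutting the procedure off at that point therefore satisfies Eq. (10).

For the upper bound in part 1, we must turn noisy coins into coins of bias close to $q_\ell$. This is an approximate form of the Bernoulli factory problem (Keane & O'Brien, 1994). Draw independent thresholds $\theta_\ell$ uniformly from $[0,1]$. The *ideal bit* $[\![q_\ell>\theta_\ell]\!]$ has the correct marginal. It suffices to compute all but $\epsilon k$ ideal bits in expectation.

Let $\Delta_j=2^j\epsilon$, and let $j_0$ be the first index with $\Delta_{j_0}\ge1/4$. We run stages $j=j_0,\ldots,0$. At stage $j$, ask each undecided column $\lceil(j+1)/(\gamma\Delta_j)^2\rceil$ times. Let $\hat q$ be the average of $(1+o/\gamma)/2$ over these answers, an unbiased estimate of $q_\ell$. If $|\hat q-\theta_\ell|>\Delta_j$, or if $j=0$, decide the bit to be $[\![\hat q>\theta_\ell]\!]$.

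Imagine all estimates drawn in advance, independently of the thresholds. A wrong decision requires $\theta_\ell$ to lie between $q_\ell$ and $\hat q$. At stage $0$, this has probability at most $\mathrm E|\hat q-q_\ell|\le\epsilon/2$. At a stage $j\ge1$, Hoeffding's inequality bounds the probability of a wrong decision by
$$\mathrm E\big(|\hat q-q_\ell|-\Delta_j\big)_+\le\int_{\Delta_j}^\infty2e^{-2(j+1)x^2/\Delta_j^2}\,dx\le\Delta_je^{-2(j+1)} .$$
Summing over the stages, each bit is wrong with probability at most $0.56\,\epsilon$.

It remains to bound the length in the worst case. A column enters stage $j<j_0$ only if its threshold is within $\Delta_{j+1}$ of the previous estimate. The number $X_j$ of columns entering stage $j$ is thus a sum of independent indicators, with mean and variance at most $c_j=4\Delta_jk$. This also holds for $j=j_0$.

Admit at most $\lceil(1+(j+1)^2)c_j\rceil$ columns to stage $j$, and decide any others arbitrarily. Doing so can only reduce the set of columns that reach later stages. Using $(x-t)_+\le x^2/(4t)$, the expected number of columns turned away is at most
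$$\sum_j\frac{\mathrm{Var}\,X_j}{4(j+1)^2c_j}\le\frac{\pi^2}{24}\le0.42\,\epsilon k .$$
So Eq. (10) holds. The number of questions is
$$O\left(\sum_j\frac{(j+1)^3k}{\gamma^2\Delta_j}\right)=O\left(\frac k{\gamma^2\epsilon}\right).$$
This completes the proof. ■

## 10. Concluding Remarks

We have shown that the best guarantee of black-box boosting at each length is the value of a sampling problem, and we have solved that problem up to constants for one-error and Hamming loss in the ranges stated. Three of our four decoders choose their questions in light of earlier answers, which loss-based decoding of a fixed code does not do.

The results concern worst-case length. We do not claim that Figure 1 uses the fewest rounds or allows the largest tolerance. Its minimization over states is efficient for the losses and codes of Sections 8 and 9, but it may be expensive in general, as may finding an optimal decoder. Theorem 2 places no restriction on the base class, and classes of small VC-dimension can allow shorter combinations (Alon, Gonen, Hazan, & Moran, 2021).

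Ranking loss is covered by Corollary 1 and Theorem 3, but we have not determined its optimal length. We also leave open how much the decoders lose if their questions must be fixed in advance.

## Appendix A. The Lower Bound in Theorem 3

The proof rests on a chain inequality for Hellinger distance of the kind used by Foster et al. (2021). We derive the form that we need.

Take a decoder with $N$ questions and payoff at most $\epsilon$. Take any $\mu$ with $\mathrm{adv}(\mu)>\epsilon+\delta$, and let $g=\max_\ell(1-Z_\ell(\mu))$. It suffices to prove that $Ng\ge\delta^2/64$.

Consider two experiments, in both of which $y$ is drawn from its marginal under $\mu$.

- Under $\mathbb P$, the decoder questions the source $(\mu(\cdot\mid y),y)$. Column $\ell$ is thus answered from $P_\ell(\cdot\mid y)$.
- Under $\mathbb Q$, column $\ell$ is answered from the marginal $P_\ell(\cdot)$, independently of $y$.

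Under $\mathbb P$, the expected loss is at most $\mathrm E_\mu R+\epsilon$. Under $\mathbb Q$, it is at least $\min_a\mathrm E_\mu L(a,y)$. The second therefore exceeds the first by more than $\delta$.

We may assume that exactly $N$ questions are asked. All expectations below are under $\mathbb Q$. If question $t$ is $\ell_t$ and its answer is $o_t$, put
$$\rho_t=\sqrt{\frac{P_{\ell_t}(o_t\mid y)}{P_{\ell_t}(o_t)}},\qquad W_t=\rho_1\cdots\rho_t,\qquad W_0=1 .$$
Then $W_N^2$ is the density of $\mathbb P$ with respect to $\mathbb Q$, so
$$\delta<\mathrm E\big[L(\hat a,y)(1-W_N^2)\big]\le2\,\mathrm E(1-W_N)_+ . \tag{A.1}$$

Condition on $y$, the decoder's coins and the first $t-1$ answers. Write the conditional mean of $\rho_t$ as $1-g_t$. Its conditional second moment is one, so $g_t\ge0$ and its conditional variance is at most $2g_t$. Under $\mathbb Q$, the column $\ell_t$ is independent of $y$. Hence
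$$\mathrm E\,g_t=\mathrm E\big[1-Z_{\ell_t}(\mu)\big]\le g.$$

Stop the process $W_t$ when it first reaches or exceeds $2$, and let $W'$ be its final value. Let $\xi_t=W_{t-1}$ if the process has not stopped before step $t$, and $\xi_t=0$ otherwise. Then $0\le\xi_t\le2$, and
$$W'-1=\sum_t\xi_t(\rho_t-1+g_t)-\sum_t\xi_tg_t .$$
The first sum is a martingale with second moment at most $8Ng$. The second is nonnegative and has mean at most $2Ng$.

Moreover, $(1-W_N)_+\le|W'-1|$. Indeed, if the process stopped then the right side is at least one, and otherwise $W'=W_N$. Substituting in Eq. (A.1) gives
$$\delta<2\sqrt{8Ng}+4Ng .$$
If $Ng<\delta^2/64$, the right side is at most $\delta/\sqrt2+\delta^2/16<\delta$, a contradiction. ■
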